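# Continuous Regularizations of Constrained Stackelberg Problems without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pessimistic two-level problems in finite dimension. The leader's strategy set is compact and locally connected, the follower's cost is continuous, and the follower's feasible sets are uniformly bounded, connected and satisfy the Mangasarian–Fromovitz condition. We prove that a continuous compact-valued multifunction can be inserted between the follower's exact and ε-optimal reactions, for every ε > 0, if and only if every connected component of every reaction set is essential. The multifunction can then be chosen Lipschitz. The same condition characterizes the reaction maps that come from a smooth cost without nonglobal local minimizers. When it holds, we compute the uniform distance from the given cost to such costs.

## 1. INTRODUCTION

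Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be compact, and let $f_1,g_1,f_2,g_2$ be continuous on $X\times Y$. Once the leader has announced $x$, the follower solves

$$P(x):\qquad \operatorname*{Inf}_{y\in Y(x)}f_2(x,y),\qquad Y(x)=\{y: g_2(x,y)\le0\}.$$

Denote the value of $P(x)$ by $v_2(x)$ and its solution set by $M_2(x)$. The constrained Stackelberg problem is

$$(S):\qquad \operatorname*{Inf}_{x\in K}\ \sup_{y\in M_2(x)}f_1(x,y),\qquad K=\Big\{x\in X:\sup_{y\in M_2(x)}g_1(x,y)\le0\Big\}.$$

This infimum need not be attained. Aboussoror and Loridan [1], following [13], therefore replace $M_2(x)$ by the set $M_2(x,\varepsilon)$ of ε-solutions, which gives a problem $(S_\varepsilon)$, or by the set of strict ε-solutions. The first multifunction has a closed graph, and they prove its lower semicontinuity under convexity and strict quasiconvexity assumptions. The second is lower semicontinuous without these assumptions, but its graph is generally not closed.

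Both properties matter. Lower semicontinuity gives the leader an optimal strategy. A closed graph ensures that a small error in $x$ cannot cause a large increase in the guaranteed cost or in the constraint. This raises two questions.

1. Which followers admit a regularization with both properties?
2. Problem $(S)$ depends on $f_2$ only through $M_2$, whereas $(S_\varepsilon)$ depends on $f_2$ itself. When can $f_2$ be replaced by a cost with the same optimal reactions, so that $(S_\varepsilon)$ is solvable, whenever feasible, for all tolerances and all leaders?

Under the assumptions of Section 2.2, both questions have the same answer:

**(E)** For every $x\in X$, every connected component $C$ of $M_2(x)$ is *essential*: each open set containing $C$ meets $M_2(x')$ for all $x'\in X$ close enough to $x$.

This is proved in Propositions 2.3.1 and 3.2. Condition (E) holds, for instance, whenever the reaction sets are connected. Under (E), the regularization in the first question can be chosen Lipschitz. For Lipschitz costs with connected sublevel sets, the best Lipschitz constant has worst-case order exactly $\varepsilon^{-m}$. The cost in the second question can be chosen $C^\infty$, with a direction of negative curvature at every nonoptimal stationary point. The infimum of the uniform perturbations achieving this is half the greatest depth of a nonglobal valley of the lower level problems.

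The earlier results known to us give sufficient conditions. Convexity yields continuous, and even Lipschitz, ε-solution sets [1, 2], and it is still the assumption used for this purpose in [14, Remark 4.5]. Outer Lipschitz approximation is classical for convex-valued multifunctions [3, Section 1.13]. A uniform Polyak–Łojasiewicz inequality makes $M_2$ itself Lipschitz [5]. The regularizations of [12, 16] rest on lower semicontinuity. The link between continuity of level sets and absence of nonglobal local minimizers is due to Zang and Avriel [18].

Several ideas are borrowed from other subjects. Essential components go back to Kinoshita [11], and (E) says that the projection of the graph of $M_2$ onto $X$ is quasi-interior in Whyburn's sense [15]. The depth of a valley is Hajek's [9]. For a single function on a surface, the factor one half appears in topological simplification [4]. Our smooth costs are built by adapting, to parameters and inequality constraints, Demailly's proof [6] of the Greene–Wu theorem on subharmonic exhaustion functions [8].

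Section 2 treats the first question and Section 3 the second.

## 2. THE REGULARIZED PROBLEM $(S_R)$

### 2.1. Notation and Definitions

We write

$$\Gamma=\{(x,y):x\in X,\ y\in Y(x)\},\qquad \varphi(x,y)=f_2(x,y)-v_2(x),$$

$$M_2(x,\varepsilon)=\{y\in Y(x):\varphi(x,y)\le\varepsilon\}.$$

Continuity and Lipschitz continuity of compact-valued multifunctions refer to the Hausdorff distance.

**DEFINITION 2.1.1.** An *ε-regularization* is a compact-valued multifunction $R$ such that $M_2(x)\subset R(x)\subset M_2(x,\varepsilon)$ for all $x\in X$. The associated problem is

$$(S_R):\qquad \operatorname*{Inf}_{x\in K_R}\ \max_{y\in R(x)}f_1(x,y),\qquad K_R=\Big\{x\in X:\max_{y\in R(x)}g_1(x,y)\le0\Big\}.$$

The choice $R=M_2(\cdot,\varepsilon)$ gives $(S_\varepsilon)$.

**DEFINITION 2.1.2.** $R$ is *universally solvable* if $(S_R)$ has a solution for all continuous $f_1,g_1$ such that $K_R\ne\emptyset$.

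Since $R$ has compact values, a solution $\bar x$ and a maximizer $\bar y$ of $f_1(\bar x,\cdot)$ on $R(\bar x)$ then form a regularized equilibrium pair, as in [1, Corollary 2.3.1].

**DEFINITION 2.1.3.** For $(x,y)\in\Gamma$, the *escape level* is

$$H(x,y)=\inf_\gamma\ \max_t\ \varphi(x,\gamma(t)),$$

where $\gamma$ ranges over the continuous paths in $Y(x)$ from $y$ to $M_2(x)$. The *depth* and the *barrier* of the follower are

$$d=\sup_\Gamma\,(H-\varphi),\qquad \beta=\inf_{\eta>0}\ \sup\{H(z):z\in\Gamma,\ \varphi(z)\le\eta\}.$$

We have $H\ge\varphi$, and $H$ vanishes exactly on the graph of $M_2$.

### 2.2. Assumptions and Results for the Lower Level

The following assumptions hold throughout the paper.

**(A₁)** $X$ is nonempty, compact and locally connected, and $f_2$ is continuous.

**(A₂)** $g_2=\max(c_1,\dots,c_p)$ with $c_i\in C^1(\mathbb R^n\times\mathbb R^m)$. For $x\in X$, the set $Y(x)=\{y\in\mathbb R^m:g_2(x,y)\le0\}$ is nonempty, connected and contained in the compact set $Y$.

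**(A₃)** For each $(x,y)\in\Gamma$ there is $e\in\mathbb R^m$ such that $\langle\nabla_yc_i(x,y),e\rangle<0$ whenever $c_i(x,y)=0$.

A vector that satisfies (A₃) at one point also does so at nearby points of $\Gamma$. Using a partition of unity, we fix a $C^\infty$ map $b:\mathbb R^{n+m}\to\mathbb R^m$ such that

$$\langle\nabla_yc_i(z),b(z)\rangle<0\qquad\text{if }z\in\Gamma\text{ and }c_i(z)=0.\tag{1}$$

**LEMMA 2.2.1.** *There are $\delta_0>0$, $\Lambda\ge1$ and a $\Lambda$-Lipschitz map $r$, defined at the points of $X\times\mathbb R^m$ within distance $\delta_0$ of $\Gamma$, such that $r(x,y)\in Y(x)$, and $r(x,y)=y$ on $\Gamma$.*

*Proof.* For $z=(x,y)$ put $G(z,t)=g_2(x,y+tb(z))$. Near a point of the compact set $\Gamma\cap\{g_2=0\}$, only the constraints active at that point can attain the maximum defining $g_2$. By (1), there are $\mu,s>0$ and a neighbourhood $N$ of this set such that $t\mapsto G(z,t)+\mu t$ is nonincreasing on $[0,s]$ for $z\in N$.

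Choose $\delta_0$ so small that each point $z$ of the domain of $r$ with $g_2(z)\ge0$ lies in $N$ and satisfies $g_2(z)\le\mu s$. Let $\tau(z)\in[0,s]$ be the least $t\ge0$ with $G(z,t)\le0$. If $\tau(z)>\tau(z')$, then $z\in N$ and $G(z,\tau(z))=0$. Hence

$$\mu(\tau(z)-\tau(z'))\le G(z,\tau(z'))\le G(z,\tau(z'))-G(z',\tau(z'))\le \mathrm{const}\,|z-z'|.$$

So $\tau$ is Lipschitz, and we take $r(z)=y+\tau(z)b(z)$. ∎

*Remark 2.2.1.* The lemma shows that $Y(\cdot)$ is lower semicontinuous. By Berge's theorem, $v_2$ is continuous and $M_2$ has a closed graph. We shall also use two operations on paths.

(i) If $y,y'\in Y(x)$ and $|y-y'|\le\delta_0$, then $r(x,\cdot)$ maps the segment $[y,y']$ to a *short path* from $y$ to $y'$ in $Y(x)$, of length at most $\Lambda|y-y'|$. Consequently, the components of a relatively open subset of $Y(x)$ are relatively open and path connected. In particular $H$ is bounded.

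(ii) If $\gamma$ is a path in $Y(x)$ and $|x-x'|\le\delta_0$, its *transport* $r(x',\gamma)$ is a path in $Y(x')$ at uniform distance at most $\Lambda|x-x'|$ from $\gamma$.

**LEMMA 2.2.2.** *If* (E) *holds, then $H$ is continuous on $\Gamma$ and $\beta=0$.*

*Proof.* Let $(x_k,y_k)\to(x,y)$ in $\Gamma$. Take paths from $y_k$ to $M_2(x_k)$ on which $\varphi(x_k,\cdot)\le H(x_k,y_k)+1/k$, and transport them to $Y(x)$. Their initial points tend to $y$, and the distance from their end points to $M_2(x)$ tends to $0$. After adding short paths at both ends, uniform continuity of $\varphi$ gives $H(x,y)\le\liminf H(x_k,y_k)$.

For the reverse inequality, pass to a subsequence along which $H(x_k,y_k)$ tends to its upper limit. Let $t>H(x,y)$, and let $U$ be the component of $y$ in $\{y'\in Y(x):\varphi(x,y')<t\}$. It meets $M_2(x)$, so it contains a component $C$ of $M_2(x)$. By (E), along a further subsequence there are $q_k\in M_2(x_k)$ converging to some $q\in C$.

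Join $y$ to $q$ in $U$, transport this path to $Y(x_k)$, and connect its ends to $y_k$ and $q_k$ by short paths. This gives $H(x_k,y_k)<t$ for large $k$. Thus $H$ is continuous. As $H$ and $\varphi$ have the same zeros in the compact set $\Gamma$, we get $\beta=0$. ∎

**PROPOSITION 2.2.1.** *For every $\varepsilon>\beta$ there is a Lipschitz ε-regularization.*

*Proof.* Put $\alpha=(\varepsilon-\beta)/4$. Choose positive numbers $\eta$, $\rho\le\min(1,\delta_0/2)$ and $h\le\rho$, in this order, so that:

- $H<\beta+\alpha$ wherever $\varphi\le\eta$;
- $|\varphi(z)-\varphi(z')|\le\alpha$ for $z,z'\in\Gamma$ with $|z-z'|\le2\Lambda\rho$;
- $r(x,y)\in M_2(x,\eta)$ whenever $y\in M_2(x')$ and $|x-x'|\le2h$.

For $s\ge0$, let $B(x,s)$ be the set of end points of the paths of length at most $s$ that start in $M_2(x)$ and remain in $M_2(x,\beta+2\alpha)$. Then $B(x,0)=M_2(x)$, and each point of $B(x,s)$ lies within $|s-s'|$ of a point of $B(x,s')$.

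*First step: a bound on lengths.* Let $y\in M_2(x,\eta)$. There is a chain $y=y_0,\dots,y_N\in M_2(x)$ in $M_2(x,\beta+\alpha)$ with steps at most $\rho$. Take $N$ minimal. The points of even index are then more than $\rho$ apart, so $N\le C_Y\rho^{-m}$, where $C_Y$ depends only on $Y$. Joining consecutive points by short paths, we obtain

$$M_2(x,\eta)\subset B(x,D)\quad\text{for all }x\in X,\qquad D=C_Y\Lambda\rho^{1-m}.\tag{2}$$

*Second step: the multifunction.* Let $R(x)$ be the closure of

$$\bigcup_{x'\in X,\ |x'-x|\le h} r\Big(x,\ B\big(x',D(1-|x-x'|/h)\big)\Big).$$

The term $x'=x$ and (2) give $R(x)\supset M_2(x,\eta)$. If $y\in B(x',s)$ and $|x-x'|\le h$, then $(x,r(x,y))$ is within $2\Lambda\rho$ of $(x',y)$. Hence $R(x)\subset M_2(x,\beta+3\alpha)$, and $R$ is an ε-regularization.

*Third step: the Lipschitz estimate.* Let $t=|x-x''|\le h$. Consider a point $r(x,y)$ of the above union, with $y\in B(x',s)$ and $s=D(1-|x-x'|/h)$.

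If $|x''-x'|\le h$, there is $y''\in B(x',D(1-|x''-x'|/h))$ with $|y-y''|\le Dt/h$. Then $r(x'',y'')\in R(x'')$.

If $|x''-x'|>h$, then $s\le Dt/h$, so there is $y''\in M_2(x')$ with $|y-y''|\le Dt/h$. Since $|x''-x'|\le2h$, we have $r(x'',y'')\in M_2(x'',\eta)\subset R(x'')$.

In both cases $r(x,y)$ is within $\Lambda(1+D/h)t$ of $R(x'')$. For $t>h$, the Hausdorff distance is at most $\operatorname{diam}Y$. By symmetry, $R$ is Lipschitz with constant

$$\max\{\Lambda(1+D/h),\ (\operatorname{diam}Y)/h\}.\tag{3}$$

∎

**COROLLARY 2.2.1.** *Suppose that $f_2$ is Lipschitz and that $H\le A\varphi$ for some constant $A\ge1$. As $\varepsilon\to0$, there are ε-regularizations with Lipschitz constant $O(\varepsilon^{-m})$. If, in addition, $f_2$ and the $c_i$ are polynomials, the constant can be taken $O(\varepsilon^{-1})$.*

*Proof.* Here $\beta=0$. Lemma 2.2.1 shows that $v_2$, hence $\varphi$, is Lipschitz. We can therefore take $\eta,\rho,h$ proportional to $\varepsilon$, and (2) and (3) give the first claim.

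For the second we use the following fact [17, Chapter 4]. If a subset of a fixed ball of $\mathbb R^m$ is defined by a bounded number of polynomial inequalities of bounded degree, then any two points of one of its components are joined in it by a path of uniformly bounded length. Applied to $M_2(x,2\alpha)$, this gives the inclusion in (2) with $D$ independent of $\varepsilon$. ∎

When all the sets $M_2(x,t)$ are connected, $H=\varphi$, so one can take $A=1$. Even then the exponent $m$ cannot be improved.

**EXAMPLE 2.2.1.** Let $X=[0,1]$ and $Y(x)=Y=[0,1]^m$. For $k\ge1$ put $\ell=2^{-k}$. Let $T_k$ be a path along the edges of the grid $(\ell\mathbb Z)^m\cap Y$ that starts at $0$ and visits each of its $N=(2^k+1)^m$ vertices once. Set $f_2(0,\cdot)=0$. For $x\in[\ell,2\ell]$, write $s=|x-3\ell/2|$ and set

$$f_2(x,y)=\min\Big\{\frac\ell2-s,\ \max\big[\operatorname{dist}_\infty(y,T_k),\ \min(s,|y|_\infty)\big]\Big\}.$$

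This function vanishes for $x=\ell$ and $x=2\ell$, it is Lipschitz, and $v_2=0$. Each $M_2(x,t)$ is either $Y$, or the closed $t$-neighbourhood in $Y$ of $T_k$ or of $0$ for the maximum norm. So it is connected.

Let $\ell/8\le\varepsilon<\ell/4$, and let $R$ be a $\lambda$-Lipschitz ε-regularization. Divide $[3\ell/2,7\ell/4]$ into $J=\lfloor\lambda/2\rfloor+1$ equal parts by points $x_0<\dots<x_J$. The last vertex $y_0$ of $T_k$ belongs to $M_2(x_0)$. We can then choose $y_j\in R(x_j)$ with $|y_j-y_{j-1}|<\ell/2$.

In the maximum norm, each $y_j$ is within $\ell/4$ of an edge of $T_k$. We may take the last edge for $y_0$ and the first for $y_J$, since $|y_J|_\infty\le\varepsilon$. Edges without a common vertex are at distance at least $\ell$, so the index of the edge changes by at most one at each step. Therefore $J\ge N-2$, and

$$\lambda\ge2(8\varepsilon)^{-m}-4\qquad\text{for all }0<\varepsilon<1/8.$$

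### 2.3. Results for the Upper Level

**LEMMA 2.3.1.** *An ε-regularization with a closed graph is universally solvable if and only if it is continuous.*

*Proof.* If $R$ is continuous, both marginal functions in $(S_R)$ are continuous and $K_R$ is compact, so a solution exists when $K_R\neq\emptyset$.

If $R$ has a closed graph and is not continuous, it is not lower semicontinuous. There are then $x_k\to\bar x$, $\bar y\in R(\bar x)$ and $a>0$ with $\operatorname{dist}(\bar y,R(x_k))\ge a$. Take

$$g_1=-1,\qquad f_1(x,y)=|x-\bar x|+\max(0,a-|y-\bar y|).$$

The leader's marginal cost is positive on $X$ and tends to $0$ along $x_k$. Thus $(S_R)$ has no solution. ∎

**PROPOSITION 2.3.1.** *The following statements are equivalent.*

(i) *Condition* (E) *holds.*

(ii) *For every $\varepsilon>0$ there is a Lipschitz ε-regularization.*

(iii) *For every $\varepsilon>0$ there is a continuous ε-regularization.*

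(iv) *For every $\varepsilon>0$ there is a universally solvable ε-regularization with a closed graph.*

*Proof.* Lemma 2.2.2 and Proposition 2.2.1 show that (i) implies (ii). Clearly (ii) implies (iii), which is equivalent to (iv) by Lemma 2.3.1.

Assume (iii). Let $C$ be a component of $M_2(x)$ and $V\supset C$ an open set. In a compact metric space, a component is the intersection of the open and closed sets containing it. So there is a bounded open set $W\subset\mathbb R^m$ with $C\subset W\subset V$ and $\partial W\cap M_2(x)=\emptyset$. By compactness and (A₁), there are $a>0$ and a connected neighbourhood $X'$ of $x$ in $X$ such that $\varphi\ge a$ on $\Gamma\cap(X'\times\partial W)$.

Let $R$ be a continuous ε-regularization with $\varepsilon<a$. On $X'$ its values miss $\partial W$. The set $\{x'\in X':R(x')\cap W\ne\emptyset\}$ is therefore open and closed in $X'$. It contains $x$, so it equals $X'$.

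Thus, for each $x'\in X'$, the set $M_2(x',\varepsilon)$ meets $W$ for all $\varepsilon\in(0,a)$. By compactness $M_2(x')$ meets $\overline W$, and hence $W$. So $C$ is essential. ∎

*Remark 2.3.1.* In (ii), Lipschitz data $f_1,g_1$ give Lipschitz marginal functions. Also, the value of $(S_R)$ lies between those of $(S)$ and $(S_\varepsilon)$. It therefore converges to the value of $(S)$ whenever that of $(S_\varepsilon)$ does, as in [1, Proposition 2.3.2].

*Remark 2.3.2.* A connected set $M_2(x)$ is essential, by upper semicontinuity. For a leader who sets prices there is a converse. Let $Y(x)=Y$ and $f_2(x,y)=F(y)-\langle x,y\rangle$, let $x$ be interior to $X$, and let $q$ be a point of largest norm in $M_2(x)$. For small $t>0$, each $y_t\in M_2(x+tq)$ satisfies $\langle q,y_t\rangle\ge|q|^2$, so $y_t\to q$ as $t\to0$. Hence only the component of $q$ can be essential.

**EXAMPLE 2.3.1.** Let $X=[-1,1]$. On $Y(x)=[-1,1]^2$, the cost $xy_1+1-y_2^2$ satisfies (E), although $M_2$ is neither lower semicontinuous nor connected-valued.

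On $Y(x)=[-1,1]$, the cost $xy+1-y^2$ violates (E) at $x=0$, and $\beta=1$. For $\varepsilon<1$, a continuous ε-regularization would never contain $0$ and would contain $1$ at $x=0$. It would therefore meet $(0,1]$ at $x=1$, where $\varphi\ge2$, which is impossible. So the threshold $\beta$ in Proposition 2.2.1 cannot be lowered in general.

## 3. THE PROBLEM $(S_\varepsilon)$ FOR AN EQUIVALENT COST

We fix a convex $C^\infty$ function $\theta$ on $\mathbb R$ with $\theta=0$ on $(-\infty,0]$ and $\theta'>0$ on $(0,\infty)$.

Condition (E) does not make $(S_\varepsilon)$ solvable for the given cost. The next example shows how badly existence can fail when the strict quasiconvexity assumed in [1] is weakened to quasiconvexity.

**EXAMPLE 3.1.** Let $A\subset[1,2]$ be any analytic (Souslin) set. It is the first projection of a $G_\delta$ set $A'\subset[1,2]\times[0,1]$ [10, Section 14.A]. Let $X=[1,3]\times[0,1]$ and $Y(x)=[-1,1]$, and write $X\setminus A'=\bigcup_{i\ge1}F_i$ with $F_i$ closed. Take a $C^\infty$ function $\kappa\ge0$ on $\mathbb R^3$ whose zero set is the closed set $(X\times(-\infty,0])\cup\bigcup_i(F_i\times[0,2^{-i}])$. Put

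$$f_2(x,y)=x_1\Big(1-\frac{\theta(-y)}{\theta(1)}\Big)+\int_0^y\kappa(x,s)\,ds,\qquad f_1=x_1,\qquad g_1=y.$$

Then $f_2$ is smooth and nondecreasing in $y$, with $M_2(x)=\{-1\}$, $v_2=0$ and $d=0$. For $\varepsilon\in[1,2]$, the feasible set of $(S_\varepsilon)$ is

$$\{x\in X:x_1>\varepsilon\}\cup\{x\in A':x_1=\varepsilon\}.$$

So $(S_\varepsilon)$ has a solution if and only if $\varepsilon\in A$.

**DEFINITION 3.1.** A continuous cost $\hat f_2$ is *equivalent* to $f_2$ if, for all $x\in X$, its set of minimizers on $Y(x)$ is $M_2(x)$. A $C^\infty$ cost has *strict saddles* (compare [7]) if, for all $x\in X$, each nonoptimal Karush–Kuhn–Tucker point $y$ of its lower level problem satisfies $g_2(x,y)<0$ and $\Delta_y\hat f_2(x,y)<0$.

Functions without nonglobal local minimizers do not form a convex set, so they cannot be glued by a partition of unity in $x$. We work instead with a linear differential inequality. On $\Gamma$, put

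$$\mathcal Lu=-g_2\,\Delta_yu+\langle b,\nabla_yu\rangle .$$

Since $-g_2\ge0$, we have $\mathcal L(\theta\circ u)\ge\theta'(u)\,\mathcal Lu$. Moreover, if $u$ is smooth and nonnegative on the whole space, then $\mathcal Lu\ge0$ at its zeros in $\Gamma$.

**LEMMA 3.1.** *Fix $x\in X$. Let $O\subset U$ be relatively open subsets of $Y(x)$ such that every component of $U$ meets $O$. Let $\mathcal C$ be the set of functions $w\in C^\infty(\mathbb R^m)$ such that $w\ge0$, $w=0$ on $Y(x)\setminus U$, and $\mathcal Lw>0$ at each point of $Y(x)\setminus O$ where $w>0$. Then, for each compact subset of $U$, some $w\in\mathcal C$ is positive on it.*

*Proof.* The set $\mathcal C$ is stable under sums and positive multiples. Let $G$ be the set of points of $Y(x)$ at which some member of $\mathcal C$ is positive. It is relatively open, and bump functions show that $O\subset G$. It suffices to prove that $G$ is closed in $U$, for then $G=U$ and a finite sum gives the result. We use the following property.

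(∗) *Let $\psi\in C^\infty(\mathbb R^m)$ and $F=\{y\in Y(x):\psi(y)\ge0\}$. If $F\subset U$ and $\mathcal L\psi>0$ on $F\setminus G$, then $Y(x)\cap\{\psi>0\}\subset G$.*

Indeed, $F'=\{y\in F\setminus O:\mathcal L\psi\le0\}$ is a compact subset of $G$. Some $w\in\mathcal C$ is positive on $F'$, and hence $\mathcal Lw>0$ there. Then $\theta\circ\psi+kw\in\mathcal C$ for large $k$, which proves (∗).

*First case: interior points.* Let $U^\circ=\{y\in U:g_2(x,y)<0\}$, an open subset of $\mathbb R^m$. Suppose that a closed ball with centre $q\in G$ and radius $s$ lies in $U^\circ$. For $\psi(y)=e^{-k|y-q|^2}-e^{-ks^2}$ we have

$$\mathcal L\psi=e^{-k|y-q|^2}\big[-g_2\,(4k^2|y-q|^2-2km)-2k\langle b,y-q\rangle\big].$$

For large $k$, this is positive on the part of the ball outside $G$, since that part stays away from $q$. By (∗), the open ball lies in $G$. It follows that $G\cap U^\circ$ is closed in $U^\circ$.

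*Second case: boundary points.* Let $q\in U\cap\overline G$ with $g_2(x,q)=0$. By (1), there are smooth coordinates $(y',t)\in\mathbb R^{m-1}\times\mathbb R$ centred at $q$ in which $b(x,\cdot)=\partial/\partial t$ and $g_2(x,\cdot)$ is strictly decreasing in $t$. Choose $s>0$, and then $\sigma>0$, so that the box $Q=\{|y'|\le\sigma,\ |t|\le2s\}$ satisfies

$$Q\cap Y(x)\subset U,\qquad g_2<0\ \text{ on }Q\cap\{t\ge s\}.$$

The set $Q\cap\{g_2<0\}$ is connected, because each of its points can be moved to the top face by increasing $t$. It meets $G$: take a point of $G$ near $q$ and increase $t$ slightly. By the first case it is contained in $G$.

Take smooth functions $\xi(y')\ge0$ and $\zeta(t)\ge0$, positive at $0$ and supported in $|y'|<\sigma$ and $|t|<2s$, such that $\zeta'(t)>0$ whenever $t\le s$ and $\zeta(t)>0$. Extend $\xi\zeta$ by zero and set $\psi=\xi\zeta-\xi(0)\zeta(0)/2$. At a point of $F\setminus G$ we have $g_2=0$, hence $t<s$ and $\mathcal L\psi=\xi\zeta'>0$. By (∗), $q\in G$. ∎

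**LEMMA 3.2.** *Assume* (E), *and let $0<a<a'<a''$. There is a nonnegative $u\in C^\infty(\mathbb R^{n+m})$ such that, on $\Gamma$:*

- *$u=0$ where $H\ge a''$;*
- *$u>0$ where $H\le a'$;*
- *$\mathcal Lu>0$ where $H\ge a$ and $u>0$.*

*Proof.* Fix $x_0\in X$, and put $U=\{H(x_0,\cdot)<a''\}$ and $O=\{H(x_0,\cdot)<a\}$. These sets are relatively open by Lemma 2.2.2. Each point of $U$ is joined to $M_2(x_0)$ by a path on which $\varphi<a''$, and this path lies in $U$. So every component of $U$ meets $O$.

Lemma 3.1 gives $w\in\mathcal C$ that is positive on $\{H(x_0,\cdot)\le a'\}$. Subtracting a small positive constant, we obtain a function $\psi(y)$ such that, on $\{x_0\}\times Y(x_0)$,

$$\psi<0\ \text{ if }H\ge a'',\qquad \psi>0\ \text{ if }H\le a',\qquad \mathcal L\psi>0\ \text{ if }H\ge a\text{ and }\psi\ge0 .$$

The points of $\Gamma$ that violate one of these conditions form a compact set. Hence the conditions hold on $\{x\}\times Y(x)$ for all $x\in X$ near $x_0$.

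Cover $X$ by finitely many such neighbourhoods, with functions $\psi_i$ and a subordinate smooth partition of unity $\chi_i$. Then $u(x,y)=\sum_i\chi_i(x)\theta(\psi_i(y))$ has the required properties, since $\mathcal L$ involves no derivative in $x$. ∎

**PROPOSITION 3.1.** *Assume* (E). *For every $\delta>0$ there is a cost $\hat\varphi\in C^\infty(\mathbb R^{n+m})$, equivalent to $f_2$ and with strict saddles, such that $|\hat\varphi-H|\le4\delta$ on $\Gamma$.*

*Proof.* Let $Z$ be the graph of $M_2$. Choose $t_0>t_1>\cdots$ tending to $0$, with $t_1\ge\max H$ and $t_j-t_{j+1}\le\delta$. The compact sets

$$\Sigma_j=\{z\in\Gamma:t_{j+1}\le H(z)\le t_j\},\qquad j\ge1,$$

cover $\Gamma\setminus Z$.

*First step: a function that tends to infinity at $Z$.* Let $u_j$ be given by Lemma 3.2 for $(a,a',a'')=(t_{j+1},t_j,t_{j-1})$. Multiply it by a smooth nonnegative cutoff that equals $1$ near $\Gamma\cap\{H\le t_{j-1}\}$ and vanishes at distance more than $1/j$ from this set. The three properties are preserved, and the supports now form a locally finite family in $\mathbb R^{n+m}\setminus Z$.

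Starting from $s_0=0$, define successively

$$s_j=\max\Big\{s_{j-1}+1,\ \max_\Gamma\sum_{i<j}k_iu_i\Big\}$$

and a number $k_j>0$ so large that

$$k_ju_j\ge s_j\quad\text{and}\quad \mathcal L\Big(\sum_{i\le j}k_iu_i\Big)>0\qquad\text{on }\Sigma_j .$$

This is possible because $u_j$ and $\mathcal Lu_j$ are positive on $\Sigma_j$. The function $u=\sum_ik_iu_i$ is smooth outside $Z$. On $\Sigma_j$ we have $\mathcal Lu_i\ge0$ for $i>j$, and $u_i=0$ for $i\ge j+2$. Therefore

$$\mathcal Lu>0\quad\text{and}\quad s_j\le u\le s_{j+2}\qquad\text{on }\Sigma_j.\tag{4}$$

*Second step: rescaling.* Fix $J$ with $t_J\le\delta$. Let $\Theta_0$ be smooth and nonincreasing, with $\Theta_0(s_j)=t_j$ for $j<J$ and $\Theta_0=0$ on $[s_J,\infty)$. By (4), $t_{j+2}-\delta\le\Theta_0(u)\le t_j$ on $\Sigma_j$. Hence $|\Theta_0(u)-H|\le3\delta$ on $\Gamma\setminus Z$.

For $i\ge1$ put $\Theta_i(s)=\theta(i-s)$. By (4), for each $i\ge0$ the restriction of $\Theta_i(u)$ to $\Gamma\setminus Z$ vanishes outside a compact subset of $\Gamma\setminus Z$. Multiplying by a cutoff, we get $\phi_i\in C_c^\infty(\mathbb R^{n+m})$ that vanishes near $Z$ and equals $\Theta_i(u)$ on $\Gamma\setminus Z$.

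Choose $a_i>0$ so small that $\sum_{i\ge1}a_i\sup|\phi_i|\le\delta$ and that both series

$$\hat\varphi=\phi_0+\sum_{i\ge1}a_i\phi_i,\qquad \Theta=\Theta_0+\sum_{i\ge1}a_i\Theta_i$$

converge locally uniformly with all their derivatives. Then $\Theta>0$ and $\Theta'<0$ everywhere. Moreover $\hat\varphi=0$ on $Z$ and $\hat\varphi=\Theta(u)$ on $\Gamma\setminus Z$. So $\hat\varphi$ is smooth, equivalent to $f_2$, and within $4\delta$ of $H$.

*Third step: stationary points.* Let $(x,y)\in\Gamma\setminus Z$. If $g_2(x,y)=0$, then $b$ is a feasible direction by (1), and

$$\langle b,\nabla_y\hat\varphi\rangle=\Theta'(u)\,\mathcal Lu<0 .$$

At a Karush–Kuhn–Tucker point, (1) would make this quantity nonnegative. If $g_2(x,y)<0$ and $\nabla_y\hat\varphi=0$, then $\nabla_yu=0$, and (4) gives $\Delta_yu>0$. Hence $\Delta_y\hat\varphi=\Theta'(u)\Delta_yu<0$. ∎

**PROPOSITION 3.2.** *The following statements are equivalent.*

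(i) *Condition* (E) *holds.*

(ii) *There is an equivalent $C^\infty$ cost with strict saddles.*

(iii) *There is an equivalent cost whose local minimizers on each $Y(x)$ are all global.*

(iv) *There is an equivalent cost for which $(S_\varepsilon)$ has a solution, and hence an equilibrium pair, for all $\varepsilon>0$ and all continuous $f_1,g_1$ that make it feasible.*

*When these statements hold,*

$$\inf_{\hat f_2}\ \max_\Gamma|\hat f_2-f_2|=\frac d2,\tag{5}$$

*whether $\hat f_2$ ranges over the costs in* (ii) *or over those in* (iii).

*Proof.* Proposition 3.1 shows that (i) implies (ii). By (A₃), a local minimizer is a Karush–Kuhn–Tucker point. At an interior local minimizer the Laplacian is nonnegative. So every cost in (ii) satisfies (iii).

Let $\hat f_2$ be as in (iii), with value function $\hat v_2$, and let $\varepsilon>0$. A point $y\in Y(x)$ with $\hat f_2(x,y)=\hat v_2(x)+\varepsilon$ is not a local minimizer. Hence the set of ε-solutions is the closure of the set of strict ε-solutions. If $y$ is a strict ε-solution at $x$, then $r(x',y)$ is one at all nearby $x'$. The ε-solution multifunction is thus lower semicontinuous. Its graph is closed, so it is continuous, and Lemma 2.3.1 gives (iv).

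If (iv) holds, apply Proposition 2.3.1 to the equivalent cost. It yields (E), which depends only on $M_2$.

We turn to (5). Take $\hat\varphi$ from Proposition 3.1 and a polynomial $v$ with $|v-v_2|\le\delta$ on $X$. The cost

$$\hat f_2(x,y)=\hat\varphi(x,y)+v(x)-d/2$$

satisfies (ii). Since $0\le H-\varphi\le d$, it is within $d/2+5\delta$ of $f_2$ on $\Gamma$.

Conversely, let $\hat f_2$ satisfy (iii), and put $a=\max_\Gamma|\hat f_2-f_2|$. Fix $(x,y)\in\Gamma$ and $t>\hat f_2(x,y)$. Let $U$ be the component of $y$ in $\{y'\in Y(x):\hat f_2(x,y')<t\}$. On $\overline U\setminus U$ the cost is at least $t$, so its minimum on $\overline U$ is attained in the relatively open set $U$. This gives a local minimizer, which belongs to $M_2(x)$.

Along a path in $U$ from $y$ to that point we have $f_2<t+a$. Letting $t$ decrease to $\hat f_2(x,y)$ gives $H(x,y)\le\varphi(x,y)+2a$. Therefore $a\ge d/2$. ∎

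**COROLLARY 3.1.** *Suppose that $M_2(x,t)$ is connected for all $x\in X$ and $t\ge0$. Then $f_2$ is a uniform limit on $\Gamma$ of $C^\infty$ costs that leave $(S)$ unchanged and for which every feasible problem $(S_\varepsilon)$, with $\varepsilon>0$ and continuous $f_1,g_1$, has an equilibrium pair.*

*Proof.* Condition (E) holds by Remark 2.3.2. For $t>\varphi(x,y)$, the connected set $M_2(x,\varphi(x,y))$ lies in a single component of $\{\varphi(x,\cdot)<t\}$, which is path connected. So $H=\varphi$ and $d=0$. Apply (5), recalling from the preceding proof that every cost in (ii) satisfies (iv). ∎

*Remark 3.1.* The corollary covers every continuous cost that is quasiconvex in $y$ on convex feasible sets satisfying (A₂) and (A₃), including that of Example 3.1. The constructions of Propositions 2.2.1 and 3.1 use the reaction sets, so they are existence results and give no method for solving $P(x)$.
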